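# Restricted Chase Termination by Critical Databases: Counterexamples and Short Proofs of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Zhang and You (2020) state that the activeness of a path of existential rules can be tested on renamed copies of one critical database, and that testing $k$-cycles yields an increasing hierarchy of rule sets with terminating restricted chase. We show that both statements are false as printed, so they have no proof at full strength. We then give short proofs of corrected statements for arbitrary rules. The first holds if subsets of the renamed database are allowed, and a renaming may merge any indexed constants or send them to rule constants. The second holds for every $k$ for a modified hierarchy, which tests paths in which every step contributes to the last. For the original classes, we prove termination when $k\ge b^{|R|}$, where $b\geq 1$ bounds the number of atoms in a body of the rule set $R$. For linear rules this covers every $k\ge1$.

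**Keywords:** Existential Rules, Restricted Chase, Termination Analysis, Critical Databases

## 1 Introduction

Existential rules are used in data exchange and ontological reasoning to describe objects that a database does not name. The chase makes these objects explicit by applying the rules repeatedly, and queries can be evaluated on its result if it stops. The *restricted* chase applies a rule only where its head is not yet satisfied. For example, under
$$P(x,y)\to\exists z\ P(y,z),P(z,y)$$
it adds two atoms to $\{P(a,b)\}$ and stops, whereas the skolem chase runs forever.

Termination of the skolem chase on all databases can be tested on a single critical database (Marnette 2009). Karimi, Zhang and You (2020), henceforth KZY, proposed a counterpart for the restricted chase. Their main result has two parts. Their Theorem 2 reduces the activeness of a path to finitely many databases built from its rule bodies. Their Theorem 5 derives a hierarchy of terminating classes, $k$-$\mathsf{safe}(\Phi_\Delta)$, from any acyclicity condition $\Delta$.

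Our aim is a simpler proof of this result. For the printed statements that aim cannot be met, because they are false. For corrected statements, one observation does nearly all the work: *an active trigger stays active when atoms that it does not use are deleted*. We can therefore cut a small derivation out of a given one. This removes KZY's step-by-step simulation, their compositions of minimal renamings, and their separate treatment of simple rules.

The paper contributes the following.

1. A path is active w.r.t. some database if and only if it is active w.r.t. a *subset* of its critical database after one unrestricted renaming (Theorem 3). Without subsets this is false (Example 1).
2. For every $k\ge 1$, some set of four constant-free rules is $k$-safe, is not $(k+1)$-safe, and does not terminate (Example 2). A modified hierarchy satisfies both inclusions claimed by KZY, for all $k$ (Theorem 4).
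3. With the definition of $k$-safety unchanged, a $k$-safe set $R$ terminates if $k\ge b^{|R|}$, where $b\ge1$ bounds the number of atoms in a body (Theorem 7).

Section 2 fixes notation and states KZY's claims, and Section 3 reviews earlier work. Sections 4 and 5 contain the whole proof of the corrected result. Section 6 returns to the original classes. Section 7 treats a second possible reading of KZY's definitions, and Section 8 concludes.

## 2 Preliminaries

An *instance* is a set of atoms over constants and nulls, and a *database* is a finite instance without nulls. Predicates have positive arity. A *rule* $r$ has the form $body(r)\to\exists\mathbf z\ head(r)$, where body and head are finite sets of atoms over variables and constants. A rule is *linear* if its body is a single atom. Throughout, $R$ is a finite rule set and $C$ is the set of constants in $R$.

A *path* is a nonempty finite sequence of rules of $R$, and $\mathsf{Rule}(\pi)$ is the set of rules in the path $\pi$. For $k\ge1$, a *$k$-path* is a path in which some rule occurs $k+1$ times and no rule occurs more often. A *$k$-cycle* is a $k$-path whose first and last rules coincide.

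### 2.1 Derivations and the Chained Property

A *trigger* on an instance $I$ is a pair $(r,h)$, where $h$ assigns terms to the body variables of $r$ and $h(body(r))\subseteq I$. It *uses* the atoms of $h(body(r))$. It is *active* if no extension of $h$ maps $head(r)$ into $I$. Applying it adds $h(head(r))$, with fresh nulls for the existential variables.

A *derivation* is a finite or infinite sequence $I_0,I_1,\dots$, where $I_0$ is a database and *step* $i$ obtains $I_i$ by applying an active trigger $(r_i,h_i)$ on $I_{i-1}$. Step $i$ *produces* the atoms of $I_i\setminus I_{i-1}$. An injective renaming of terms that fixes $C$ preserves triggers and their activeness. Hence a derivation may start from any finite instance, whose nulls we then regard as fresh constants.

An infinite derivation is *fair* if no trigger stays active forever. The class $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ consists of the rule sets with no fair infinite derivation. Our termination proofs exclude all infinite derivations, and our non-terminating examples are fair.

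**Definition 1.** Step $i$ *feeds* step $j$ if $j$ uses an atom produced by $i$. A *chain* is a sequence of steps, each feeding the next. The *ancestors* of $j$ are the steps from which a chain leads to $j$, including $j$ itself.

A derivation with $n$ steps is *chained* if step $1$ is an ancestor of step $n$. It is *fully chained* if every step is an ancestor of step $n$. A path $(r_1,\dots,r_n)$ is *(fully) active* w.r.t. a database $D$ if it is the sequence of rules of a (fully) chained derivation from $D$.

This is the meaning of "chained" that KZY explain directly after their Definition 5 and use in their proofs. Section 7 treats the looser meaning that their formal wording permits.

An *acyclicity condition* $\Delta$ is any class of rule sets whose skolem chase terminates on all databases. A member of $\Delta$ has no infinite derivation. Indeed, when nulls are named by skolem terms, each step adds a new atom of the finite skolem chase.

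### 2.2 The Statements under Study

For a path $\pi=(r_1,\dots,r_n)$, let $e_i$ replace each variable $x$ by a fresh *indexed constant* $x^i$. The *restricted critical database* of $\pi$ is
$$I^\pi=\bigcup_{i=1}^n e_i(body(r_i)).$$
KZY's renaming functions replace indexed constants by ones of smaller index. They put $R$ in $k$-$\mathsf{safe}(\Phi_\Delta)$ if no $k$-cycle $\sigma$ with $\mathsf{Rule}(\sigma)\notin\Delta$ is active w.r.t. any database. Level $0$ is $\Delta$ itself. Their two claims are these.

**(A)** (KZY, Theorem 2) A path $\pi$ of length $n$ is active w.r.t. some database if and only if it is active w.r.t. $rn^*(I^\pi)$ for some composition $rn^*$ of at most $n$ renaming functions.

**(B)** (KZY, Theorem 5) For all $k\ge1$, $(k-1)$-$\mathsf{safe}(\Phi_\Delta)\subseteq k$-$\mathsf{safe}(\Phi_\Delta)\subseteq\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.

## 3 Previous Development and Related Work

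Restricted critical databases, their renamings, and the plan of extending an acyclicity condition by testing bounded paths are due to KZY. We refer throughout to the arXiv version of their paper and have not compared it with other versions. We know of no independent proof or correction of (A) or (B).

The closest work in method is that of Delivorias et al. (2018; 2020) on $k$-boundedness. They show that the restricted chase is *hereditary*: restricting a derivation to part of its database gives a derivation again. They obtain small databases by keeping only the ancestors of an atom, and bound their number by a power of the body size. We take these ideas from them. Lemma 1 is a form of heredity that starts in the middle of a derivation, and we prove it in full. Lemma 2 is a standard finiteness argument.

Baget et al. (2014, Example 7) observe that a cycle of rule applications may need atoms supplied by applications outside the cycle. Küchenmeister et al. (2026) meet the same phenomenon for their *trails*. It is also the reason why (B) fails.

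Our modified hierarchy sets aside rules that cannot be applied infinitely often. This is in the spirit of the decomposition of the rule dependency graph into components (Baget 2004; Deutsch et al. 2008).

## 4 Activeness by Restriction

### 4.1 Two Properties of Derivations

**Lemma 1.** *Let $A$ be a finite set of steps of a derivation, with least element $u$. Suppose that every step $i\ge u$ that feeds a member of $A$ belongs to $A$. Let $D\subseteq I_{u-1}$ contain all atoms of $I_{u-1}$ used by members of $A$. Then the triggers of $A$, in their original order and with their original nulls, form a derivation from $D$. If one member of $A$ fed another, it still does.*

*Proof.* For $j\in A$, let $J$ consist of $D$ and the instantiated heads of the members of $A$ before $j$. Then $J\subseteq I_{j-1}$.

An atom used by $j$ either lies in $I_{u-1}$, and hence in $D$, or was produced by a step $i\ge u$, which then belongs to $A$. So $(r_j,h_j)$ is a trigger on $J$. Since $J\subseteq I_{j-1}$, it is still active, its nulls are still fresh, and the atoms it produced are still new. ∎

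**Lemma 2.** *For each integer $a\ge 0$, a derivation has only finitely many steps with at most $a$ ancestors.*

*Proof.* We use induction on $a$. For $a=0$ there are no such steps. A step with at most $a+1$ ancestors uses only atoms of $I_0$ and atoms produced by steps with at most $a$ ancestors. These atoms form a finite set, which admits finitely many triggers. No trigger is applied twice. ∎

### 4.2 Activeness for Arbitrary Rules

The database $I^\pi$ contains a copy of every body atom, including those that the path ought to derive. No renaming can remove them.

**Example 1.** Let $\pi=(r_1,r_2)$, where
$$r_1:\ P(x)\to Q(x),\qquad r_2:\ Q(x),S(x)\to T(x).$$
This path is active w.r.t. $\{P(a),S(a)\}$. Any image of $I^\pi=\{P(x^1),Q(x^2),S(x^2)\}$ has the form $\{P(a),Q(b),S(b)\}$, possibly with $a=b$. The only trigger that $r_2$ can ever have then uses the database atoms $Q(b)$ and $S(b)$. So step 1 cannot feed step 2, and (A) is false.

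The faulty step in KZY's proof is the base case of an induction, which asserts that the renamed critical database maps into the given database.

**Definition 2.** An *unrestricted renaming* for $\pi$ is a map from the indexed constants of $I^\pi$ to indexed constants of $I^\pi$ or members of $C$. It leaves $C$ fixed.

**Theorem 3.** *A path $\pi$ is active w.r.t. some database if and only if it is active w.r.t. a subset of $rn(I^\pi)$ for some unrestricted renaming $rn$. The same holds with "fully active" in place of "active".*

*Proof.* ($\Leftarrow$) Such a subset is a database.

($\Rightarrow$) Take a (fully) chained derivation with triggers $(r_1,h_1),\dots,(r_n,h_n)$. By Lemma 1, applied to all its steps, we may delete the unused atoms of its database $D$. So assume $D\subseteq\bigcup_i h_i(body(r_i))$.

For each term $t\notin C$ of the form $h_i(x)$, choose one such pair $(x,i)$ and put $\hat t=x^i$. For $c\in C$, put $\hat c=c$. The map $t\mapsto\hat t$ is injective and fixes $C$, so $\pi$ is (fully) active w.r.t. the image $\hat D$ of $D$.

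Define $rn(x^i)=\widehat{h_i(x)}$. Each atom of $D$ is $h_i(\alpha)$ for some $i$ and some $\alpha\in body(r_i)$, and its image is $rn(e_i(\alpha))$. Hence $\hat D\subseteq rn(I^\pi)$. ∎

**Remark 1.** Both extra freedoms in Definition 2 are needed. The path $(P(x,y)\to Q(x,y),\ Q(x,x)\to T(x))$ requires merging $x^1$ and $y^1$, which have the same index. The path $(P(x)\to Q(x),\ Q(c)\to T(c))$ requires sending $x^1$ to the rule constant $c$.

## 5 A Hierarchy of Safe Rule Sets

Correcting (A) does not correct (B). Closing a cycle may require so many auxiliary steps that the resulting path is no longer a $k$-cycle.

**Example 2.** Fix $k\ge1$ and put $m=k+2$. Let $R$ consist of the following rules, for $i\in\{0,1\}$:
$$\begin{array}{ll}
d_i:& A_i(x)\to B_i(x)\\[2pt]
g_i:& T_i(x_1,\dots,x_m),B_i(x_1),\dots,B_i(x_m)\to\\
&\qquad\exists z_1\dots z_m\ E(x_1,z_1),\,T_{1-i}(z_1,\dots,z_m),\,A_{1-i}(z_1),\dots,A_{1-i}(z_m).
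\end{array}$$

*The set $R$ does not terminate.* Start from $\{T_0(a_1,\dots,a_m),B_0(a_1),\dots,B_0(a_m)\}$. Apply $g_0$, then $d_1$ $m$ times, then $g_1$, then $d_0$ $m$ times, and repeat. Each $d_i$-step adds a new atom. Each $g_i$-trigger is active because no $E$-atom yet starts at its value of $x_1$. Every trigger that arises is applied, so the derivation is fair.

*No $k$-cycle is active w.r.t. any database.* A $d_i$-step can feed only $g_i$-steps, and a $g_i$-step can feed only $d_{1-i}$-steps and $g_{1-i}$-steps. So a chain that returns to its first rule contains, for some $i$, a $g_i$-step $s$ followed by a $g_{1-i}$-step $t$, either directly or through one $d_{1-i}$-step.

In both cases the $T_{1-i}$-atom used by $t$ contains one of the nulls $n_1,\dots,n_m$ created by $s$. The only such atom is $T_{1-i}(n_1,\dots,n_m)$. Thus $t$ uses $B_{1-i}(n_1),\dots,B_{1-i}(n_m)$. Producing these atoms takes $k+2$ applications of $d_{1-i}$, which is more than a $k$-cycle contains.

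Hence $R\in k$-$\mathsf{safe}(\Phi_\Delta)$ for every $\Delta$. On the other hand, the first $2m+3$ steps of the infinite derivation above form an active $(k+1)$-cycle. Its rule set is $R$, which lies in no acyclicity condition. So $R\notin(k+1)$-$\mathsf{safe}(\Phi_\Delta)$, and both inclusions in (B) fail.

We repair the definition in two ways. We test fully active $k$-paths, whose ends need not coincide. We also apply $\Delta$ once, to all the rules that end such paths.

**Definition 3.** Let $R^{(0)}=R$. For $k\ge1$, let $R^{(k)}$ be the set of last rules of the $k$-paths that are fully active w.r.t. some database. The set $R$ belongs to $k$-$\mathsf{safe}^*(\Delta)$ if $R^{(k)}$ is contained in a member of $\Delta$.

The usual acyclicity conditions are closed under subsets. For them the requirement is simply $R^{(k)}\in\Delta$, and level $0$ is $\Delta$.

**Theorem 4.** *For every acyclicity condition $\Delta$ and all $k\ge1$,*
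$$\Delta\ \subseteq\ (k-1)\text{-}\mathsf{safe}^*(\Delta)\ \subseteq\ k\text{-}\mathsf{safe}^*(\Delta)\ \subseteq\ \mathsf{CT}^{\mathsf{res}}_{\forall\forall}.$$

*Proof.* We first show the following for any step $v$ of any derivation.

> $(*)$ If some rule is applied at more than $k$ ancestors of $v$, then $r_v\in R^{(k)}$.

List the ancestors of $v$ from latest to earliest, and stop as soon as some rule has appeared $k+1$ times. The listed steps satisfy the hypothesis of Lemma 1, and every chain from one of them to $v$ stays among them. So their rules, in the original order, form a fully active $k$-path ending in $r_v$. This proves $(*)$.

Applying $(*)$ to the last step of a fully chained derivation gives $R^{(k+1)}\subseteq R^{(k)}$. Together with $R^{(1)}\subseteq R^{(0)}=R$, this proves the first two inclusions.

Now suppose that $R$ has an infinite derivation. By Lemma 2, there is an $N$ such that every step after $N$ has more than $k|R|$ ancestors. By the pigeonhole principle and $(*)$, all these steps apply rules of $R^{(k)}$. They form an infinite derivation from the finite instance $I_N$, so no member of $\Delta$ contains $R^{(k)}$. ∎

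Theorem 3 makes the hierarchy effective, with the upper bound that KZY state for theirs.

**Proposition 5.** *If $\Delta$ is closed under subsets and decidable in polynomial time, then membership in $k$-$\mathsf{safe}^*(\Delta)$, with $k$ in unary, is in* PSPACE.

*Proof.* A $k$-path has length at most $(k+1)|R|$. By Theorem 3, we can compute $R^{(k)}$ by enumerating the $k$-paths $\pi$, their unrestricted renamings $rn$, the subsets of $rn(I^\pi)$, and the trigger sequences along $\pi$. Each object has polynomial size and can be checked in polynomial space. Finally, we test $R^{(k)}\in\Delta$. ∎

**Example 3.** For nonempty $\Delta$, every level is strictly larger than the one before. We combine the rule from the introduction (Delivorias et al. 2020, Example 2) with a shift of arguments like that of Meier et al. (2009). Let $R=\{r\}$, where
$$r:\ P(x,y,t_0,\dots,t_k)\to\exists z\ P(y,z,t_1,\dots,t_k,t_k),\,P(z,y,t_1,\dots,t_k,t_k).$$
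Since $r$ is linear, a fully chained derivation is a single chain. Its $k$th step produces atoms $P(a,b,t,\dots,t)$ and $P(b,a,t,\dots,t)$, and together they satisfy the head of a trigger using either of them. Hence $R^{(k)}=\emptyset$.

From an atom with distinct arguments there is a chain of $k$ steps, because each step produces a new tuple in the last $k+1$ positions. Hence $R^{(k-1)}=\{r\}$. No member of $\Delta$ contains $r$, whose skolem chase is infinite.

## 6 Termination for the Original Classes

In Example 2, the rule bodies grow with $k$. We now show that the original definition does guarantee termination once $k$ is large relative to $R$. A chained derivation may contain steps unrelated to its chain, and the next lemma lets us insert such steps.

Fix an infinite derivation $I_0,I_1,\dots$ of $R$. Let $I_\infty=\bigcup_iI_i$, and let $S$ be the set of rules applied infinitely often. Let $\ell$ be the largest number of atoms in a head. Up to injective renamings that fix $C$, there are finitely many subsets of $I_\infty$ with at most $\ell$ atoms. Choose $N$ such that $I_N$ contains one of each kind and all steps after $N$ apply rules of $S$. These steps form an infinite derivation, so $S\notin\Delta$.

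**Lemma 6.** *Take finitely many finite derivations, possibly without steps, whose instances all lie between $I_N$ and $I_\infty$. Rename them injectively, fixing $C$, so that different copies share only terms of $C$. Then every interleaving of their steps is a derivation from the union of their initial instances. Each step produces the same atoms as in its own copy.*

*Proof.* Consider a step $(r,h)$. Let $J$ be the current instance of its copy, and $K$ the union of the current instances of the other copies.

Suppose that an extension $h'$ of $h$ maps $head(r)$ into $J\cup K$, and let $X=h'(head(r))\setminus J$. Undoing the renamings maps $X$ onto a subset of $I_\infty$ with at most $\ell$ atoms. By the choice of $N$, some map $f$ fixing $C$ therefore sends $X$ into the copy of $I_N$ inside $J$. Since $X\subseteq K$ shares only terms of $C$ with $J$, we may take $f$ to be the identity on the terms of $J$. Then $f\circ h'$ extends $h$ and maps $head(r)$ into $J$. This contradicts activeness on $J$.

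The nulls created by the step do not occur in $K$. If an atom that it produces in its own copy lay in $K$, all its terms would be in $C$. Such an atom lies in $I_N$, hence in $J$, so it is not produced. ∎

**Theorem 7.** *Suppose that every body in $R$ has at most $b$ atoms, where $b\ge1$, and that $k\ge b^{|R|}$. If $R\in k$-$\mathsf{safe}(\Phi_\Delta)$, then $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. In particular, for linear rules this implication holds for every $k\ge1$.*

*Proof.* Suppose that $R$ has an infinite derivation, take $S$ and $N$ as above, and consider only the steps after $N$. Each step is fed by at most $b$ steps, so Lemma 2 implies that there are arbitrarily long chains. Let $v$ be the earliest step having an ancestor $u$ with $N<u<v$ and $r_u=r_v$. Let $A$ be the set of ancestors of $v$ in $[u,v]$.

By the choice of $v$, no chain in $A\setminus\{v\}$ repeats a rule. So a chain in $A$ ending at $v$ has at most $|R|$ steps besides $v$, and $A$ is covered by at most $b^{|R|}$ such chains. Hence no rule is applied more than $b^{|R|}+1\le k+1$ times in $A$.

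By Lemma 1 with $D=I_{u-1}$, the steps of $A$ form a chained derivation whose first and last rules coincide. Each rule of $S$ also has a one-step derivation $I_{j-1},I_j$ with $j>N$. Using Lemma 6, insert copies of these after the first step of $A$ until every rule of $S$ occurs exactly $k+1$ times. The result is an active $k$-cycle with rule set $S\notin\Delta$. So $R\notin k$-$\mathsf{safe}(\Phi_\Delta)$. ∎

## 7 Discussion

The formal wording of KZY's Definitions 4 and 5 permits a looser reading, in which dependencies need not involve the triggers actually applied. We check that it rescues neither (A) nor (B), and prove a case that it does allow.

Say that $r'$ *depends on $r$ w.r.t. $I$* if applying some trigger of $r$ on $I$ gives $r'$ a new trigger. A derivation with $n$ steps is *loosely chained* if there are steps $1=i_1<\dots<i_p=n$ such that each $r_{i_{q+1}}$ depends on $r_{i_q}$. The dependency is taken w.r.t. $I_0$ when $q=1$, and w.r.t. $I_{i_q}$ minus the instantiated head of step $i_q$ otherwise. *Loose* activeness and $k$-safety are defined accordingly.

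Example 1 still refutes (A), since $r_2$ cannot gain a trigger on any image of $I^\pi$.

Example 2 refutes KZY's Theorem 3 and the soundness of their Algorithm 1 under either reading. Both infer termination by testing $k$-cycles $\sigma$ on images of $I^\sigma$ only. In such an image every $T_i$-atom comes with all its $B_i$-atoms, and any other $T_i$-atom would need $k+2$ applications of $d_i$. So no $g_i$ can gain a trigger, whereas every cycle of dependencies passes through some $g_i$.

Claim (B) fails under the loose reading for the following rules, in which $c$ is a constant:
$$G(c),P(x)\to\exists z\ G(c),E(x,z),\qquad G(c),E(x,y)\to G(c),P(y).$$
They have a fair infinite derivation from $\{G(c),P(a)\}$. Neither rule depends on itself, so a loosely active cycle needs $p\ge3$. But removing an instantiated head removes $G(c)$ and leaves no trigger, so the second dependency cannot hold.

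For constant-free rules, however, the loose reading gives termination at every level.

**Proposition 8.** *If $R$ has no constants and is loosely $k$-$\mathsf{safe}(\Phi_\Delta)$ for some $k\ge1$, then $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.*

*Proof.* Suppose that $R$ has an infinite derivation, and take $S$ and $N$ as in Section 6. There are finitely many triggers on $I_N$, so each $r\in S$ is applied at a step that uses an atom outside $I_N$. Let $j>N$ be the last step feeding that step. Then $r$ depends on $r_j\in S$ w.r.t. $W_r=I_{j-1}$.

The map $r\mapsto r_j$ on the finite set $S$ has a cycle. This gives a cycle of rules, each depending on its predecessor, with no repetition except at the ends. Insert further rules between its ends until each rule of $S$ occurs exactly $k+1$ times.

Realize this $k$-cycle by Lemma 6, using a one-step copy for each step and a copy of each $W_r$ without steps. Since $C=\emptyset$, the copies of the $W_r$ share no terms with anything else, so they witness the dependencies throughout. The $k$-cycle is loosely active and has rule set $S\notin\Delta$, a contradiction. ∎

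## 8 Conclusion and Future Work

Claims (A) and (B) are false as printed. Their corrected forms, Theorems 3 and 4, hold for arbitrary existential rules and follow from two elementary lemmas. The original classes guarantee termination when $k\ge b^{|R|}$, and Example 2 shows that no threshold independent of $R$ suffices.

The classes $k$-$\mathsf{safe}^*(\Delta)$ differ from the original ones, and we do not claim that they contain every terminating $k$-safe rule set. KZY's experiments would have to be repeated to measure their coverage. We also leave open the least threshold for which Theorem 7 holds.
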